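\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sspa}{\mathbb{S}}
\newcommand{\aspa}{\mathbb{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rrel}{R^{\mathrm{rel}}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{A one-period reduction for fully heterogeneous weakly-coupled MDPs\\ with arbitrarily many constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
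\maketitle

\begin{abstract}
Large resource allocation systems have many resources, but the theory of average-reward weakly-coupled Markov decision processes (WCMDPs) treats the number of constraints as a constant. We study fully heterogeneous WCMDPs under an \emph{arbitrary} system of budget constraints. Let $\gamma$ be the worst relative gap between the fluid and the hindsight linear program (LP) when these constraints face a single period of Poisson demand. Under the usual mixing assumption, we show that an efficient policy earns a $1-\widetilde O(\gamma)$ fraction of the LP upper bound. The mixing time $\tau$ enters only through a polylogarithmic factor, and the number of constraints does not enter at all. Arms without memory can already lose a fraction $\gamma$, so the bound is tight up to this factor for \emph{every} constraint system. When each action uses at most $\Delta$ resources and at most a $1/B$ share of each, we sharpen the loss to order $\sqrt{\log(\Delta\tau)/B}$ and prove that approximating the optimal reward to a better order is NP-hard. The main new tool is an amplification lemma for contention resolution, proved by revealing the demands gradually through hypercontractive channels.
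\end{abstract}

\section{Introduction}

In many large decision-making problems, the number of shared resources grows with the size of the problem. We study this situation for weakly-coupled Markov decision processes (WCMDPs) \cite{Haw03,AM08}. A WCMDP has $N$ \emph{arms}, each of which is a small Markov decision process (MDP). Given their actions, the arms evolve independently. They interact only through $K$ \emph{budget constraints}, which the actions must satisfy at every time step. The model is known, all arms may be distinct, and the goal is to maximize the long-run average reward.

Applications often call for a large $K$. A health program has a staffing limit at every clinic, and a charging network has a limit at every transformer. In such systems $K$ is proportional to $N$, and each budget is a vanishing fraction of $N$. Combinatorial requirements, such as that the active arms can be routed through a network, may need exponentially many inequalities.

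The existing average-reward theory does not cover these cases. The first general guarantee for fully heterogeneous arms is due to Zhang, Hong and Wang \cite{ZHW25}. For budgets proportional to $N$, they bound the optimality gap by $O(K^5\tau^4/\sqrt N)$, where $\tau$ is a mixing time. This bound vanishes only if $K=o(N^{1/10})$. Some restriction on the constraints is unavoidable, since WCMDPs include all packing integer programs. The basic question is therefore: \emph{for which systems of constraints is the coupling weak, and how much reward does it cost?}

\paragraph{Our contribution.}
We answer this question with a quantity that involves no dynamics. The \emph{static gap} $\gamma$ of a constraint system is the largest fraction of value lost, in one period, when a deterministic demand is replaced by a Poisson demand with the same mean. Under the mixing assumption of \cite{ZHW25}, we prove the following.
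\begin{itemize}
\item For every system of budget constraints, a policy that we call the \emph{scout policy} loses at most a fraction $\widetilde O(\gamma)$ of the LP upper bound (Theorem~\ref{thm:main}). For every system, there are arms for which all policies lose a fraction arbitrarily close to $\gamma$, or more (Proposition~\ref{prop:converse}). Up to logarithms, arbitrary heterogeneous dynamics are thus no more costly than independent demands.
\item Suppose each action uses at most $\Delta$ resources and at most a $1/B$ share of each. Then the loss is $O(\sqrt{\log(\Delta\tau)/B})$, with two further parameters inside the logarithm (Theorem~\ref{thm:sparse}). This holds on a network of any size and shape. In the setting of \cite{ZHW25}, it replaces $K^5\tau^4$ by $\sqrt{\log(K\tau)}$.
\item The latter rate is optimal, and not only relative to the LP. Approximating the optimal reward to a better order is NP-hard (Theorem~\ref{thm:lower}).
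\end{itemize}
To our knowledge, these are the first near-optimality guarantees for general average-reward WCMDPs that are independent of the number of constraints.

\paragraph{Technical novelty.}
An arm that is denied its action needs resources to recover. With many constraints, these recoveries can displace other arms and spread through the system. We prevent this by making all recovery demand \emph{oblivious}: it is generated by simulated processes whose law does not depend on which arms need help. This reduces the WCMDP to a one-period problem, in which requests must be rejected with a probability far smaller than $\gamma$. Our main technical result is that such a probability can always be achieved. For any constraint system, a relative slack of $\gamma\cdot\mathrm{polylog}(1/(\gamma\delta))$ lowers the rejection probability from $\gamma$ to $\delta$. The proof uses no structure of the constraints and no union bound over them.

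\paragraph{Related work.}
Asymptotic optimality under the average-reward criterion was first studied for restless bandits, which have two actions and one constraint \cite{Whi88,WW90}. For that model, \cite{HXCW23,HXCW25} obtain $O(1/\sqrt N)$ gaps without a global attractor assumption. For homogeneous WCMDPs, \cite{GA24} proves an $o(1)$ gap, and \cite{HZXCW26} proves an $O(1/N)$ gap under non-degeneracy and local stability. For fully heterogeneous arms, \cite{ZHW25} was followed by work on model predictive control \cite{NG25} and on sample complexity \cite{WZWX26}. These papers concern a fixed number of constraints. Finite-horizon and discounted problems are treated in \cite{BZ25}, and exact optimization is PSPACE-hard \cite{PT99}. Constant-factor approximations are known for arms with special structure \cite{GMS10}, including under matroid constraints \cite{PC21}.

We borrow several ideas. Letting real arms follow simulated arms is the idea of the Follow-the-Virtual-Advice policy \cite{HXCW23}. That policy relies on state-independent costs and a synchronization assumption, and our scouts remove both requirements. Fixed priorities among arms come from the ID policy \cite{HXCW25,ZHW25}. Thinning followed by deletion is standard for sparse packing programs \cite{BKNS12}. The static gap compares two LPs familiar from revenue management \cite{TvR99}, and it is a Poisson version of the correlation gap \cite{ADSY12}. Its duality with contention resolution is from \cite{CVZ14}. Our gradual revelation is a discrete form of stochastic localization \cite{Eld13,CE22}. Hypercontractivity of channels and its tensorization are classical \cite{AG76,Bec75}.

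\paragraph{General notation.}
We write $[n]=\{1,\dots,n\}$. Inequalities between vectors are coordinatewise, and logarithms are natural. For a nonnegative vector $z$, $\Poi(z)$ is a vector of independent Poisson variables with mean $z$. The letter $C$ denotes absolute constants that may change from line to line.

\section{Problem setup}

Each arm $i\in[N]$ has a finite state space $\sspa$, a finite action space $\aspa$ and its own transition kernel $\PP_i$. Action $a$ in state $s$ earns a reward $r_i(s,a)\in[0,\rmax]$ and incurs a cost vector $c_i(s,a)=(c_{k,i}(s,a))_{k\in[K]}\ge0$. There is an action $0$ with $c_i(s,0)=0$ for all $i$ and $s$. Given a budget vector $b\in(0,\infty)^K$, the states $S_{i,t}$ and actions $A_{i,t}$ must satisfy
\begin{equation}\label{eq:budget}
\sum_{i\in[N]}c_i(S_{i,t},A_{i,t})\le b\qquad\text{for every }t\ge0 .
\end{equation}
We assume no relation between $N$, $K$ and $b$.

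\paragraph{Maximizing average reward.}
Policies may be randomized and history-dependent. The reward of a policy $\pi$ is
\[
R(\pi)=\liminf_{T\to\infty}\frac1{TN}\sum_{t=0}^{T-1}\sum_{i\in[N]}\E\,r_i(S_{i,t},A_{i,t}),
\]
and $R^*$ is its supremum over the policies satisfying \eqref{eq:budget}. All our bounds hold for every initial state, so we omit it from the notation.

\paragraph{LP relaxation.}
Let $\rrel$ be the optimal value of the following LP, in which each $y_i$ is a probability distribution on $\sspa\times\aspa$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize}\quad&\frac1N\sum_{i,s,a}y_i(s,a)r_i(s,a)\\
\text{subject to}\quad&\sum_{i,s,a}y_i(s,a)c_i(s,a)\le b,\\
&\sum_{s',a'}y_i(s',a')\PP_i(s\mid s',a')=\sum_a y_i(s,a)\quad\text{for all }i,s.
\end{aligned}
\end{equation}
Then $R^*\le\rrel$ \cite[Lemma 1]{ZHW25}. A guarantee relative to $\rrel$ is therefore also a guarantee relative to $R^*$.

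Throughout, $\alpha\in(0,1]$ is any number such that
\begin{equation}\label{eq:alpha}
\alpha\sum_{i\in[N]}\max_{s,a}c_{k,i}(s,a)\le b_k\ \text{ for all }k,\qquad \alpha\,\rmax\le\rrel .
\end{equation}
Thus $1/\alpha$ bounds the ratio of peak demand to budget and the ratio of peak reward to average reward. Such an $\alpha$ exists unless $\rrel=0$, and it will affect our long-run bounds only through logarithms.

\paragraph{Static gap.}
Let $\cC$ be a finite set of nonzero vectors in $\R_+^K$ that contains all the nonzero cost vectors $c_i(s,a)$. We call $(\cC,b)$ the \emph{constraint system}. For weights $w\in\R_+^{\cC}$ and demands $z\in\R_+^{\cC}$, let
\[
H_w(z)=\max\Big\{\sum_{c\in\cC}w_cu_c\ :\ 0\le u\le z,\ \sum_{c\in\cC}u_c\,c\le b\Big\}.
\]
This is the value of the best fractional allocation in one period with $z_c$ requests of type $c$. The \emph{static gap} of $(\cC,b)$ is the smallest $\gamma$ such that
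\begin{equation}\label{eq:static}
\E\,H_w(\Poi(z))\ge(1-\gamma)H_w(z)\qquad\text{for all }w,z\in\R_+^{\cC}.
\end{equation}
It does not depend on the rewards or the transition kernels. In our upper bounds, $\gamma$ may be any number in $(0,1]$ satisfying \eqref{eq:static}.

\section{Scout policy}

\paragraph{Optimal single-armed policies.}
Fix an optimal solution $y^*$ of \eqref{eq:lp} and write $y_i^*(s,a)=\mu_i^*(s)\bar\pi_i^*(a\mid s)$. Here $\mu_i^*$ is the state marginal and $\bar\pi_i^*$ is a single-armed policy, which may be chosen freely where $\mu_i^*(s)=0$. Let $P_i$ be the transition matrix of arm $i$ under $\bar\pi_i^*$. Then $\mu_i^*$ is stationary for $P_i$.

\paragraph{Guides and scouts.}
The policy simulates up to two \emph{virtual chains} for each arm $i$, both of which run $\bar\pi_i^*$. The \emph{guide} starts from $\mu_i^*$ and runs forever. A \emph{scout} is launched only occasionally, starts from a uniformly random state, and lives for one \emph{block} of $\tau$ steps. At each step, every virtual chain \emph{requests} the cost vector of its state and action. An \emph{admission rule} then admits a set of requests whose sum is at most $b$.

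An arm copies its guide whenever it can. After a rejection it may be in a different state from its guide. It then waits for a scout that happens to start in its state, and follows that scout in the hope of ending the block in the guide's state. Algorithm~\ref{alg:scout} gives the details. Each real arm that incurs a cost uses a distinct admitted request, so \eqref{eq:budget} always holds.

\begin{algorithm}[t]
\caption{Scout policy}\label{alg:scout}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $(\bar\pi_i^*,\mu_i^*)_{i\in[N]}$, block length $\tau$, slack $\epsilon$, scout rate $\beta(\cdot)$, an admission rule
\STATE Draw independent labels $U_i$ uniformly from $[0,1]$; arm $i$ is \emph{enrolled} if $U_i\le1-4\epsilon$
\STATE For each enrolled arm $i$, start a guide in an independent state drawn from $\mu_i^*$
\FOR{each block of $\tau$ time steps}
\STATE Independently for each $i\in[N]$, with probability $\beta(U_i)$ start a scout in a uniformly random state
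\STATE Each enrolled arm takes as its \emph{leader} its guide, if their states agree; otherwise its scout, if there is one and their states agree. All other arms have no leader
\FOR{each time step of the block}
\STATE Each virtual chain independently samples an action from its policy and makes its request
\STATE Apply the admission rule; an arm whose leader is rejected has no leader for the rest of the block
\STATE Each arm with a leader takes the leader's action; every other arm takes action $0$
\STATE Each leader copies the next state of its arm; every other virtual chain simulates its own transition
\ENDFOR
\STATE Discard all scouts
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Admission rules.}
We use two versions of the policy.

The \emph{LP version} has $\beta\equiv\alpha\epsilon$. Given the current requests $\omega_v$, it solves
\begin{equation}\label{eq:admit}
\max\Big\{\sum_vu_v\ :\ 0\le u_v\le1,\ \sum_vu_v\omega_v\le(1-\epsilon)b\Big\},
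\end{equation}
with a fixed tie-breaking rule, and admits the requests with $u_v\ge1-\epsilon$. Their sum is at most $b$. Both \eqref{eq:lp} and \eqref{eq:admit} can be solved in polynomial time. This remains true for exponentially many constraints if they have an efficient separation oracle.

The \emph{priority version} has $\beta(u)=\alpha\epsilon^2/(1-u)^2$ for $u\le1-4\epsilon$ and $\beta(u)=0$ otherwise. It admits a request of arm $i$ if, for each resource $k$ that the request uses, the requests of all arms $j$ with $U_j\le U_i$ ask for at most $b_k$ in total. Considering the admitted user of $k$ with the largest label shows that budget $k$ is respected. This rule is local: an arm consults only the resources it is requesting.

\section{Main results and technical overview}

We make one assumption, which is implied by Assumption 1 of \cite{ZHW25}. It concerns only the optimal single-armed policies. Nothing is assumed about how an arm behaves when it is denied its action.

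\begin{assumption}\label{ass:mix}
There is an integer $\tau\ge1$ such that $\|P_i^\tau(s,\cdot)-\mu_i^*\|_1\le1/e$ for all $i\in[N]$ and $s\in\sspa$.
\end{assumption}

Our main theorem holds for every constraint system. It is proved in Appendix~\ref{app:main}, where $\epsilon$ is given explicitly.

\begin{theorem}\label{thm:main}
Consider a WCMDP that satisfies Assumption~\ref{ass:mix} and has static gap at most $\gamma$. The LP version $\pi$ of the scout policy satisfies
\[
R(\pi)\ge\Big(1-C\,\gamma\,\log^3\frac{2\tau|\sspa||\aspa|}{\alpha\gamma}\Big)\rrel .
\]
\end{theorem}

On every constraint system, there are arms for which this bound is tight up to its logarithmic factor.

\begin{proposition}\label{prop:converse}
Let $(\cC,b)$ have static gap $\gamma$, and let $\gamma'<\gamma$. There is a WCMDP on this constraint system, with $|\sspa|=|\aspa|=2$ and $\tau=1$, such that $R^*<(1-\gamma')\rrel$.
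\end{proposition}

\begin{remark}[Matroid constraints]
Theorem~\ref{thm:main} turns one-period bounds into guarantees for WCMDPs. For example, suppose each action requests at most one element of a loopless matroid on a set $E$. Suppose the served requests must split into $B$ independent sets, that is, at most $B\cdot\mathrm{rank}(F)$ of them lie in each $F\subseteq E$. By \cite{CSZ24}, for any point $x$ in the polytope of the $B$-fold union of a matroid, a random set with independent marginals $x$ contains a feasible subset of expected weight at least $(1-B^Be^{-B}/B!)\,w\cdot x$. Applying this to many parallel copies of each element and taking the Poisson limit gives $\gamma\le1/\sqrt{2\pi B}$. The scout policy therefore loses a fraction $\widetilde O(1/\sqrt B)$, for every matroid.
\end{remark}

We call a WCMDP \emph{$(\Delta,B)$-sparse} if every cost vector has at most $\Delta$ nonzero entries and $c_{k,i}(s,a)\le b_k/B$ for all $k,i,s,a$. Which resources an arm uses may change with its state and action. For this class we find the exact order of the loss.

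\begin{theorem}\label{thm:sparse}
Consider a $(\Delta,B)$-sparse WCMDP that satisfies Assumption~\ref{ass:mix}. The priority version $\pi$ of the scout policy satisfies
\[
R(\pi)\ge\Big(1-C\sqrt{\frac{\log(2\Delta\tau|\sspa|/\alpha)}{B}}\Big)\rrel .
\]
\end{theorem}

\begin{remark}[Global constraints]
In \cite{ZHW25}, rewards lie in $[-\rmax,\rmax]$, costs are at most $c_{\max}$, and budgets are at least $\alpha_{\min}N$. Add $2\rmax$ to all rewards, and take $\alpha=\min\{\alpha_{\min}/c_{\max},1/3\}$, $\Delta=K$ and $B=\alpha N$. Theorem~\ref{thm:sparse} gives
\[
R^*-R(\pi)\le C\,\rmax\sqrt{\frac{\log(2K\tau|\sspa|/\alpha)}{\alpha N}} .
\]
The bound in \cite{ZHW25} is $O\big(K^5\max\{\rmax,c_{\max}\}^7\tau^4/(\alpha_{\min}^6\sqrt N)\big)$. Ours depends logarithmically on $|\sspa|$, which theirs does not, and it gives asymptotic optimality for $K=e^{o(N)}$.
\end{remark}

\begin{theorem}\label{thm:lower}
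There are absolute constants $c_*,C_*>0$ such that the following holds. Fix integers $\Delta,\tau\ge2$ and $B\ge C_*\log(\Delta\tau)$, and let $\eta=\sqrt{\log(\Delta\tau)/B}$. Consider the $(\Delta,B)$-sparse WCMDPs that satisfy Assumption~\ref{ass:mix} and have $|\sspa|\le C_*\Delta$, $|\aspa|\le C_*$ and $\alpha\ge c_*$.
\begin{enumerate}
\item[(a)] One of them, with $N=2B$ and $K\le\Delta$, has $R^*\le(1-c_*\eta)\rrel$.
\item[(b)] On this class, it is NP-hard to approximate $R^*$ within a factor $1-c_*\eta$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:sparse}, $\rrel$ approximates $R^*$ within a factor $1-O(\eta)$ on the same class. Unless P${}={}$NP, no polynomial-time relaxation has a worst-case error of smaller order. Proposition~\ref{prop:converse} and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:lower}. We have not optimized the absolute constants, and we do not know the best power of the logarithm in Theorem~\ref{thm:main}.

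\subsection*{Technical overview}

\paragraph{Reduction to one period.}
A virtual chain has the same transition law whether or not an arm is following it. The requests of different arms are therefore independent at every step, however correlated the real arms become. Suppose each request is rejected with probability $\delta$. An arm that has lost its guide needs about $\tau|\sspa|^2/\beta$ steps to return, and the scouts use a fraction $\beta/\alpha$ of each budget. With $\beta=\alpha\epsilon$, the relative loss is of order
\[
\epsilon+\frac{\tau|\sspa|^2}{\alpha^2}\cdot\frac{\delta}{\epsilon}.
\]

\paragraph{Key challenge: making rejections rare.}
By duality, the static gap gives a fractional rule that leaves at most a fraction $\gamma$ of each type of request unserved on average. Even with $\delta=\gamma$, the expression above is no smaller than $\sqrt{\tau\gamma}$, which is $N^{-1/4}$ in the classical setting. We need $\delta$ to be much smaller than $\gamma$ while $\epsilon$ stays close to $\gamma$. For sparse constraints this follows from a union bound. In general, a request may take part in exponentially many constraints, some of which are violated with high probability.

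We get around this by revealing the requests slowly. At each stage we observe one very noisy bit about every request, and we keep the vector of posterior means feasible. To restore feasibility after a stage, we apply the one-period rule to an auxiliary Poisson demand and average it conditionally on the new bits. The fraction removed from a request is then a heavily smoothed version of a $[0,1]$-valued function with mean at most $\gamma$. By hypercontractivity, it is $O(\gamma)$ outside an event of tiny probability, in any dimension. So one stage costs a \emph{uniform} scaling by $1-O(\gamma)$, together with very rare deletions. After polylogarithmically many stages, the posterior means have essentially become the true requests.

\appendix

\section{Proofs of the upper bounds (Theorems~\ref{thm:main} and~\ref{thm:sparse})}\label{app:main}

We state two lemmas and derive the theorems from them. The lemmas are proved in Appendices~\ref{app:track} and~\ref{app:amp}.

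\begin{lemma}[Tracking]\label{lem:track}
Consider either version of the scout policy under Assumption~\ref{ass:mix}.
\begin{enumerate}
\item[(a)] Given the labels, the virtual chains are mutually independent, and those of arm $i$ evolve as arm $i$ would under $\bar\pi_i^*$. In particular, the state and action of its guide have law $y_i^*$ at every step.
\item[(b)] Let $\rho_i$ be the number of requests of arm $i$'s virtual chains that are rejected in the first block. Then
\[
R(\pi)\ge(1-4\epsilon)\rrel-\frac{4|\sspa|^2\rmax}{N}\sum_{i\in[N]}\E\Big[\frac{\rho_i}{\beta(U_i)}\,;\ U_i\le1-4\epsilon\Big].
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Amplification]\label{lem:amp}
There is an absolute constant $C_0\ge1$ such that the following holds. Let $\gamma\in(0,1]$ satisfy \eqref{eq:static}. Let $\omega_1,\dots,\omega_n$ be independent random vectors in $\cC\cup\{0\}$, each taking at most $D$ values, with $\sum_v\E\,\omega_v\le\lambda b$ for some $\lambda\in[1/2,1]$. Let $\delta\in(0,1]$, and let $\ell\ge2$ be an integer with $\ell\ge\log(D/(\gamma\delta))$. Then, on an extension of the probability space, there are random variables $u_v\in[0,1]$ such that
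\[
\E[1-u_v]\le\delta\ \text{ for every }v,\qquad (1-C_0\gamma\ell^3)\sum_vu_v\omega_v\le\lambda b\ \text{ almost surely}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
D=|\sspa||\aspa|,\qquad\delta=\frac{\alpha^2\gamma^3}{\tau|\sspa|^2},\qquad\ell=2+\Big\lceil\log\frac{D}{\gamma\delta}\Big\rceil,\qquad\epsilon=C_0\gamma\ell^3 .
\]
Since $\ell\le C\log(2\tau|\sspa||\aspa|/(\alpha\gamma))$, it suffices to show that $R(\pi)\ge(1-12\epsilon)\rrel$. If $\epsilon>1/6$, every policy satisfies this, because rewards are nonnegative. So assume $\epsilon\le1/6$.

Fix a time step, and count an absent guide or scout as requesting $0$. The scout rate does not depend on the labels, so by Lemma~\ref{lem:track}(a) the $2N$ requests $\omega_v$ are independent. Each takes at most $D$ values. The guides have total mean at most $(1-4\epsilon)b$. By \eqref{eq:alpha}, the scouts have total mean at most $\epsilon b$. Lemma~\ref{lem:amp} with $\lambda=1-3\epsilon$ gives variables $u_v$ with
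\[
\sum_vu_v\omega_v\le\frac{1-3\epsilon}{1-\epsilon}\,b\le(1-\epsilon)b .
\]
They are feasible for \eqref{eq:admit}, so its optimal solution $u^*$ satisfies $\E\sum_v(1-u_v^*)\le2N\delta$. A rejected request has $1-u_v^*>\epsilon$. Summing over the $\tau$ steps of a block gives $\sum_i\E\rho_i\le2N\tau\delta/\epsilon$. The last term in Lemma~\ref{lem:track}(b) is therefore at most
\[
\frac{8|\sspa|^2\tau\delta\,\rmax}{\alpha\epsilon^2}=\frac{8\gamma^3}{\epsilon^2}\,\alpha\rmax\le8\epsilon\rrel,
\]
where we used $\gamma\le\epsilon$ and \eqref{eq:alpha}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Rescale the constraints so that every budget is $B$ and every cost is at most $1$. Let $\Lambda=2\Delta\tau|\sspa|/\alpha\ge2$ and $\epsilon=\sqrt{5\log\Lambda/B}$. As before, we may assume $\epsilon\le1/4$. Then $\epsilon B=5\log\Lambda/\epsilon\ge2$.

Fix an arm $i$, a time step and a resource $k$. Condition on the virtual chains of arm $i$ and on $U_i=1-x$, where $x\ge4\epsilon$. For $j\ne i$, let $W_j$ be the amount of resource $k$ requested by the chains of arm $j$ if $U_j\le U_i$, and let $W_j=0$ otherwise. By Lemma~\ref{lem:track}(a), the $W_j$ are independent. They lie in $[0,2]$, and by \eqref{eq:lp} and \eqref{eq:alpha},
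\[
\sum_j\E W_j\le(1-x)B+\frac B\alpha\int_0^{1-4\epsilon}\beta(u)\,du\le\Big(1-x+\frac\epsilon4\Big)B .
\]
In particular, their total variance is at most $2B$. Resource $k$ can reject a request of arm $i$ only if $\sum_jW_j>B-2\ge(1-\epsilon)B$. This exceeds the mean by at least $xB/2$. By Bernstein's inequality, it has probability at most
\[
\exp\Big(-\frac{(xB/2)^2}{4B+2xB/3}\Big)\le e^{-x^2B/20}.
\]
Arm $i$ makes at most $2\tau$ requests in a block, and each uses at most $\Delta$ resources. Hence, substituting $x=\epsilon y$,
\[
\E\Big[\frac{\rho_i}{\beta(U_i)}\,;\ U_i\le1-4\epsilon\Big]
\le\frac{2\tau\Delta}{\alpha\epsilon^2}\int_{4\epsilon}^1x^2e^{-x^2B/20}\,dx
\le\frac{2\tau\Delta\epsilon}{\alpha}\int_4^\infty y^2\Lambda^{-y^2/4}\,dy
\le\frac{C\tau\Delta\epsilon}{\alpha\Lambda^2}.
\]
The last step uses $\Lambda^{-y^2/4}\le\Lambda^{-2}\,2^{-y^2/8}$ for $y\ge4$. The last term in Lemma~\ref{lem:track}(b) is thus at most $C\epsilon\alpha\rmax\le C\epsilon\rrel$.
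\end{proof}

\section{Proof of Lemma~\ref{lem:track} (Tracking)}\label{app:track}

We condition on the labels throughout.

\paragraph{Independence.}
The launches of scouts and the virtual actions use fresh independent randomness. Now condition on the whole history of the real and virtual systems, including the current actions and admissions. A virtual chain that is not a leader simulates its transition independently. A leader copies a real arm that has the same state and action, and no real arm is copied by two chains. So the next states of the virtual chains are independent, and each has the law given by its kernel, state and action. These conditional laws do not involve the real arms. This proves (a). It also shows that, given the whole history at any time, the virtual chains continue as independent Markov chains.

\paragraph{Returning to the guide.}
Fix an enrolled arm $i$, and write $\beta=\beta(U_i)$. Define three events for block $j\ge0$:
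\begin{itemize}
\item $L_j$: the arm and its guide start the block in different states;
\item $J_j$: some request of the arm's virtual chains is rejected in the block;
\item $M_j$: a scout starts in the arm's state, and after $\tau$ transitions it is in the same state as the guide.
\end{itemize}
By Assumption~\ref{ass:mix}, any two rows $\nu,\nu'$ of $P_i^\tau$ satisfy $\sum_s\min\{\nu(s),\nu'(s)\}\ge1-1/e$. By the Cauchy--Schwarz inequality,
\[
\sum_s\nu(s)\nu'(s)\ge\sum_s\min\{\nu(s),\nu'(s)\}^2\ge\frac{(1-1/e)^2}{|\sspa|}\ge\frac1{3|\sspa|}.
\]
So, given the history before the scouts of block $j$ are launched, $M_j$ has probability at least $h=\beta/(3|\sspa|^2)$.

Suppose $J_j$ does not occur. If $L_j$ does not occur, the arm follows its guide for the whole block. If $L_j$ and $M_j$ both occur, it follows the scout and ends in the guide's state. Therefore $L_{j+1}\subseteq(L_j\setminus M_j)\cup J_j$.

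The virtual trajectories have the same law in every block, and admissions are a fixed function of the labels and the current requests. Hence $\PP(J_j)\le\bar\rho$ for all $j$, where $\bar\rho$ is the mean of $\rho_i$ given the labels. It follows that $\PP(L_{j+1})\le(1-h)\PP(L_j)+\bar\rho$, and so
\[
\PP(L_j\cup J_j)\le(1-h)^j+\frac{\bar\rho}h+\bar\rho\le(1-h)^j+\frac{4|\sspa|^2\bar\rho}{\beta}.
\]

\paragraph{Reward.}
Outside $L_j\cup J_j$, the arm earns the reward of its guide at every step of block $j$. Its expected reward at each such step is thus at least $\sum_{s,a}y_i^*(s,a)r_i(s,a)-\rmax\PP(L_j\cup J_j)$. Arms that are not enrolled earn at least $0$. In both versions an enrolled arm has $\beta\ge\alpha\epsilon^2$, so $(1-h)^j\to0$ uniformly in the labels. Averaging over labels, arms and time proves (b). \qed

\section{Proof of Lemma~\ref{lem:amp} (Amplification)}\label{app:amp}

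\subsection{Two preliminary lemmas}

The first lemma is the duality of \cite{CVZ14}, in Poisson form.

\begin{lemma}\label{lem:dual}
Let $z\in\R_+^{\cC}$ satisfy $\sum_cz_c\,c\le b$, and let $Z=\Poi(z)$. There are functions $f_c$ with values in $[0,1]$ such that $\sum_cZ_c(1-f_c(Z))\,c\le b$ always, and $\E[Z_cf_c(Z)]\le\gamma z_c$ for every $c$.
\end{lemma}

\begin{proof}
Consider the maps $u$ that assign to each integer demand $n$ a vector $u(n)$ with $0\le u(n)\le n$ and $\sum_cu_c(n)c\le b$. Let $\mathcal U$ be the set of the resulting vectors $\E\,u(Z)$. It is convex, it is downward closed in $\R_+^{\cC}$, and it is compact by dominated convergence. Suppose $(1-\gamma)z\notin\mathcal U$. Then some $w$ satisfies $(1-\gamma)w\cdot z>\max_{v\in\mathcal U}w\cdot v$. Since $\mathcal U$ is downward closed, we may replace $w$ by its positive part. Then the maximum equals $\E H_w(Z)$, and $w\cdot z=H_w(z)$. This contradicts \eqref{eq:static}. So some map $u$ has mean $(1-\gamma)z$. Take $f_c(n)=1-u_c(n)/n_c$ if $n_c>0$, and $f_c(n)=0$ otherwise.
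\end{proof}

The second lemma is a hypercontractive inequality. What matters is that it holds for arbitrary laws of the variables $Z_v$, however small their atoms are.

\begin{lemma}\label{lem:hyper}
Let $1<q\le p$, and let $Z_1,\dots,Z_n$ be independent. Let the functions $h_v$ satisfy $\E h_v(Z_v)=0$ and $p\|h_v\|_\infty^2\le1-1/q$. For a bounded function $g\ge0$ and $y\in\{\pm1\}^n$, define
\[
(\cT g)(y)=\E\Big[g(Z_1,\dots,Z_n)\prod_v\big(1+y_vh_v(Z_v)\big)\Big].
\]
Then $\|\cT g\|_p\le\|g\|_q$, where the first norm is taken with respect to uniform $y$.
\end{lemma}

\begin{proof}
Since $|h_v|\le1$, we have $\cT g\ge0$. First let $n=1$, and normalize $\E g=1$. Then $(\cT g)(y)=1+ay$, where $a=\E[(g-1)h_1]$. Thus $\|\cT g\|_p^p\le\cosh(pa)\le e^{p^2a^2/2}$, and
\[
\log\|\cT g\|_p\le\frac{pa^2}2\le\Big(1-\frac1q\Big)\frac{(\E|g-1|)^2}2\le\Big(1-\frac1q\Big)\E[g\log g]\le\log\|g\|_q .
\]
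The third inequality is Pinsker's. The fourth is Jensen's inequality under the law with density $g$, which gives $\log\E g^q\ge(q-1)\E[g\log g]$.

For $n>1$, write $\cT=\cT_1\cT'$, where $\cT_1$ acts on the first coordinate and $\cT'$ on the others. Then
\[
\|\cT g\|_p\le\big\|\,\|\cT'g\|_{L^q(Z_1)}\big\|_{L^p(y_2,\dots,y_n)}\le\big\|\,\|\cT'g\|_{L^p(y_2,\dots,y_n)}\big\|_{L^q(Z_1)}\le\|g\|_q .
\]
These steps use the case $n=1$, Minkowski's integral inequality with $q\le p$, and induction.
\end{proof}

\subsection{Proof of the lemma}

Set
\[
p=10\ell,\qquad q=\frac\ell{\ell-1},\qquad\theta^2=\frac1{2250\,\ell^2},\qquad m=144000\,\ell^3,\qquad C_0=30\cdot144000 .
\]
These choices give $p(15\theta)^2=1/\ell=1-1/q$ and $m\theta^2/32=2\ell$. We may assume $C_0\gamma\ell^3=30m\gamma<1$, since otherwise $u_v=1$ works.

\paragraph{Step 1: Revealing the requests.}
Let $\Omega_v$ be the support of $\omega_v$. We make observations in $m$ stages. Let $x_v^j$ be the law of $\omega_v$ given the first $j$ stages. Stage $j+1$ treats each $v$ independently. It draws and reveals independent uniform signs $\sigma_v(c)$, $c\in\Omega_v$, and sets
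\[
t_v(c)=\frac\theta2\Big(\sigma_v(c)-\sum_{c'\in\Omega_v}x_v^j(c')\sigma_v(c')\Big).
\]
It then reveals a bit $Y_v\in\{\pm1\}$ that equals $y$ with probability $(1+y\,t_v(\omega_v))/2$.

Each $\omega_v$ is observed through its own channel, so the $\omega_v$ remain independent given the observations. We have $|t_v(c)|\le\theta$ and $\sum_cx_v^j(c)t_v(c)=0$. Hence, given the earlier stages and the new signs, $Y=(Y_v)_v$ is uniform on the cube, and Bayes' rule gives
\begin{equation}\label{eq:bayes}
x_v^{j+1}(c)=x_v^j(c)\big(1+Y_vt_v(c)\big).
\end{equation}

We claim that the posterior concentrates on the true value. Let $\Phi_j=\sum_{c\ne c'}\sqrt{x_v^j(c)x_v^j(c')}$, so that $\Phi_0\le D$. For $a,a'\in[0,2]$ we have $\sqrt{aa'}\le(a+a')/2-(a-a')^2/16$. Apply this with $a=1+Y_vt_v(c)$ and $a'=1+Y_vt_v(c')$, for $c\ne c'$. Given the first $j$ stages, both have mean $1$, and $(a-a')^2$ has mean $\theta^2/2$. So $\E\Phi_{j+1}\le(1-\theta^2/32)\E\Phi_j$. Since $D\le\delta e^\ell$,
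\begin{equation}\label{eq:reveal}
\E\big[1-x_v^m(\omega_v)\big]=\E\sum_{c\ne c'}x_v^m(c)x_v^m(c')\le\E\Phi_m\le De^{-2\ell}\le\delta/2 .
\end{equation}

\paragraph{Step 2: The invariant.}
Let $\kappa_j=(1-30\gamma)^j/\lambda\in(0,2]$. We construct sets $[n]=G_0\supseteq G_1\supseteq\dots\supseteq G_m$, with $G_j$ determined by the first $j$ stages, such that
\begin{equation}\label{eq:inv}
\kappa_j\sum_{v\in G_j}\sum_{c\in\Omega_v}x_v^j(c)\,c\le b
\qquad\text{and}\qquad
\PP(v\notin G_j)\le jDe^{-p}\ \text{ for every }v .
\end{equation}
For $j=0$ this is the hypothesis. Suppose it holds for some $j<m$. In Steps 3 and 4 we condition on the first $j$ stages and on the signs of stage $j+1$. The indices range over $v\in G_j$ and $c\in\Omega_v\setminus\{0\}$.

\paragraph{Step 3: An auxiliary Poisson demand.}
Let $z_{v,c}=\kappa_jx_v^j(c)>0$. On a separate probability space, let $Z_{v,c}$ be independent Poisson variables with these means. Write $Z_v=(Z_{v,c})_c$, and let $\bar Z_c=\sum_vZ_{v,c}$, which has mean $\bar z_c=\sum_vz_{v,c}$. By \eqref{eq:inv}, Lemma~\ref{lem:dual} applies to $\bar Z$. With $F_c=f_c(\bar Z)\in[0,1]$, it gives
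\begin{equation}\label{eq:rule}
\sum_{v,c}Z_{v,c}(1-F_c)\,c\le b,\qquad\E[Z_{v,c}F_c]=\frac{z_{v,c}}{\bar z_c}\,\E[\bar Z_cF_c]\le\gamma z_{v,c}.
\end{equation}
The equality holds because, given $\bar Z$, the variable $Z_{v,c}$ is binomial with parameters $\bar Z_c$ and $z_{v,c}/\bar z_c$.

Next we tilt this demand so that its mean moves as in \eqref{eq:bayes}. Let $\zeta_v=\sum_cz_{v,c}\le2$, let $e_c$ be the unit vector of coordinate $c$, and define
\[
h_v(Z_v)=e^{\zeta_v}\sum_ct_v(c)\big(\ind{Z_v=e_c}-z_{v,c}\ind{Z_v=0}\big).
\]
Since $\PP(Z_v=0)=e^{-\zeta_v}$ and $\PP(Z_v=e_c)=z_{v,c}e^{-\zeta_v}$, we have
\[
\E h_v=0,\qquad\E[Z_{v,c}h_v]=t_v(c)z_{v,c},\qquad|h_v|\le2e^2\theta\le15\theta<1 .
\]
For a vector of signs $y$, let $\E_y$ denote expectation under the probability density $\prod_v(1+y_vh_v(Z_v))$. Then $\E_yZ_{v,c}=z_{v,c}(1+y_vt_v(c))$. For $y=Y$, this equals $z'_{v,c}:=\kappa_jx_v^{j+1}(c)$. Applying $\E_Y$ to the first inequality in \eqref{eq:rule} gives
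\begin{equation}\label{eq:avg}
\sum_{v,c}\big(z'_{v,c}-\E_Y[Z_{v,c}F_c]\big)\,c\le b,
\end{equation}
and every coefficient in this sum is nonnegative.

\paragraph{Step 4: The averaged loss is rarely large.}
Let
\[
g_{v,c}=\frac1{z_{v,c}}\,\E\big[Z_{v,c}F_c\bigm|(Z_{v'})_{v'\ne v}\big].
\]
Then $0\le g_{v,c}\le1$, and $\E g_{v,c}\le\gamma$ by \eqref{eq:rule}. Let $\cT$ be the operator of Lemma~\ref{lem:hyper} for the functions $h_v$. Bounding the factor $1+y_vh_v$ of the density by $2$ gives
\[
\E_y[Z_{v,c}F_c]\le2z_{v,c}\,(\cT g_{v,c})(y).
\]
By Lemma~\ref{lem:hyper} and $\ell\ge\log(1/\gamma)$,
\[
\|\cT g_{v,c}\|_p\le\|g_{v,c}\|_q\le\gamma^{1/q}=\gamma\cdot\gamma^{-1/\ell}\le e\gamma .
\]
Since $Y$ is uniform, Markov's inequality gives $\PP\big((\cT g_{v,c})(Y)>e^2\gamma\big)\le e^{-p}$.

Let $G_{j+1}$ be the set of $v\in G_j$ such that $(\cT g_{v,c})(Y)\le e^2\gamma$ for all $c$. Each $v$ is removed with probability at most $De^{-p}$. For $v\in G_{j+1}$, we use $z_{v,c}\le2z'_{v,c}$ to get
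\[
\E_Y[Z_{v,c}F_c]\le4e^2\gamma\,z'_{v,c}\le30\gamma\,z'_{v,c}.
\]
Keeping only these $v$ in \eqref{eq:avg} proves \eqref{eq:inv} for $j+1$.

\paragraph{Step 5: Conclusion.}
Let $u_v=\ind{v\in G_m}\,x_v^m(\omega_v)$. Keeping only the terms $c=\omega_v$ in \eqref{eq:inv} gives $\kappa_m\sum_vu_v\omega_v\le b$. Moreover, $\lambda\kappa_m\ge1-30m\gamma=1-C_0\gamma\ell^3$. Finally, since $\ell\ge2$,
\[
\PP(v\notin G_m)\le mDe^{-10\ell}\le144000\,\ell^3e^{-9\ell}\,\delta\le\delta/2 .
\]
Together with \eqref{eq:reveal}, this gives $\E[1-u_v]\le\delta$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:converse}}

Choose $w,z$ with $\E H_w(\Poi(z))<(1-\gamma')H_w(z)$. Replacing $z$ by a maximizer in the definition of $H_w(z)$ preserves the right side and does not increase the left side. So we may assume $\sum_cz_cc\le b$ and $H_w(z)=w\cdot z$.

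Create $n$ arms for each $c\in\cC$. At each step, independently of the past, such an arm is \emph{ready} with probability $1-e^{-z_c/n}$. Serving a ready arm costs $c$ and earns $w_c$. All other costs and rewards are zero. Assumption~\ref{ass:mix} holds with $\tau=1$. Serving all ready arms is feasible for \eqref{eq:lp}, so $N\rrel=\sum_cw_c\,n(1-e^{-z_c/n})$, which tends to $w\cdot z$ as $n\to\infty$. The numbers of ready arms are stochastically dominated by $\Poi(z)$, so $NR^*\le\E H_w(\Poi(z))$. Taking $n$ large completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The idea is that a resource loses reward in proportion to the standard deviation of its demand. It is therefore best to gather the noisy arms on few resources, and deciding whether this is possible is hard.

\paragraph{Sites and arms.}
Let $k_0=\lfloor\Delta/2\rfloor$ and $T=\lfloor\tau/2\rfloor$, so that $\Delta\tau\le9k_0T$. Choose $n_0$ with $k_0<2^{n_0}\le\Delta$. A \emph{site} consists of $k_0$ constraints with budget $B$, indexed by distinct nonzero vectors $\xi\in\mathbb F_2^{n_0}$.

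Each arm has a menu of \emph{positions}, and a position is a set of one or two sites. An arm is either \emph{down}, or \emph{up} with a position and a \emph{seed} $s\in\mathbb F_2^{n_0}$. Its actions are $0$ and the positions on its menu.
\begin{itemize}
\item An up arm that takes action $0$ goes down.
\item An up arm that names a position is \emph{served}. It earns $1$ and incurs a cost in every constraint $\xi$ of its current sites. This cost is $\langle\xi,s\rangle\in\{0,1\}$ for a \emph{noisy} arm and $1/2$ for a \emph{filler} arm. The arm then moves to the named position with a fresh uniform seed.
\item A down arm that names a position moves there, with a fresh uniform seed, with probability $1/T$. In all other cases it stays down.
\end{itemize}
There are no other rewards or costs.

In the instances below, the arms can be assigned fixed positions so that every site holds exactly $2B$ arms. Always naming the assigned position is then feasible for \eqref{eq:lp}, and it attains $\rrel=1$. For these policies, $\|P_i^\tau(s,\cdot)-\mu_i^*\|_1\le2(1-1/T)^{2T}\le1/e$. So the instances satisfy Assumption~\ref{ass:mix}, and they are $(\Delta,B)$-sparse.

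\begin{lemma}\label{lem:site}
There are absolute constants $A,a_0>0$ such that the following holds. Suppose a site holds $n$ up arms with independent uniform seeds, and $m$ of them are noisy. Let $O\ge0$ be the largest excess over the budget, among the constraints of the site, if all $n$ arms were served. Then
\[
(2B-n)+AT\,\E O\ge\psi(m):=\min\big\{m,\ a_0\sqrt{m\log(\Delta\tau)}\big\}.
\]
\end{lemma}

\begin{proof}
Let $g=2B-n$, which may be negative. The load of constraint $\xi$ is $B-g/2+W_\xi$, where $W_\xi$ is a centered $\mathrm{Bin}(m,1/2)$ variable. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so the $W_\xi$ are pairwise independent.

We use the standard lower bound on binomial tails: for an absolute constant $c_1\in(0,1]$, we have $\PP(W_\xi\ge t)\ge c_1e^{-t^2/(c_1m)}$ whenever $m\ge1$ and $0\le t\le m/2$. Take $t=\min\{m/2,\sqrt{c_1m\log(\Delta\tau)}\}$. Then $p:=\PP(W_\xi\ge t)\ge c_1/(\Delta\tau)$, also when $m=0$. So $k_0p\ge c_1/(9T)$, and the second moment method gives
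\[
\PP\big(\max_\xi W_\xi\ge t\big)\ge\frac{k_0p}{1+k_0p}\ge\frac{c_1}{10T}.
\]
With $A=20/c_1$, we obtain $g+AT\,\E O\ge g+2(t-g/2)^+\ge2t$. Take $a_0=2\sqrt{c_1}$.
\end{proof}

\paragraph{A bound for the optimal policy.}
Fix a stationary optimal policy, which exists because the MDP is finite. Let $D_t$ be the number of down arms, and let $X_t$ be the number of up arms that take action $0$. A bar denotes the long-run average of an expectation. Then $N(1-R^*)\ge\bar D$. Averaging $\E D_{t+1}\ge(1-1/T)\E D_t+\E X_t$ over time gives $T\bar X\le\bar D$.

Costs are at most $1$ and an arm occupies at most two sites, so $\sum_{\text{sites}}O\le2X_t$. Both instances below also satisfy $\sum_{\text{sites}}(2B-n)\le2D_t$. For $t\ge1$, the seeds are independent and uniform given which arms are up and where they are. Summing Lemma~\ref{lem:site} over the sites therefore gives
\begin{equation}\label{eq:sum}
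2(1+A)\bar D\ge\overline{\textstyle\sum_{\text{sites}}\psi(m)} .
\end{equation}

\paragraph{Proof of (a).}
Take one site and $N=2B$ noisy arms, so that $\alpha=1/2$ is valid. Here $m=n=N-D_t$. Let $a=a_0\eta/\sqrt2$, which is at most $1$ if $C_*$ is large. Then $\psi(m)\ge am$, so \eqref{eq:sum} gives $2(1+A)\bar D\ge a(N-\bar D)$. Hence $1-R^*\ge a/(3+2A)$.

\paragraph{Proof of (b).}
We reduce from Label Cover. An instance is a bipartite graph $(V,E)$ with a map $\phi_e:[Q]\to[Q]$ on each edge. A labeling of $V$ by $[Q]$ satisfies $e$ if $\phi_e$ maps the label of its left end to the label of its right end. For every $s_0>0$ there are constants $Q,d$ such that, on $d$-regular graphs, it is NP-hard to distinguish the following cases \cite{ALMSS98,Raz98,Fei98}:
\begin{itemize}
\item \textsc{yes}: some labeling satisfies every edge;
\item \textsc{no}: every labeling satisfies at most a fraction $s_0$ of the edges.
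\end{itemize}
(The usual statement has constant left and right degrees $d_L,d_R$. Make $d_L$ copies of each left vertex and $d_R$ copies of each right vertex, and join all copies of adjacent vertices. The graph becomes regular and the optimal fraction is unchanged.)

We use $s_0=\vartheta^2/8$, for an absolute constant $\vartheta\in(0,1)$ chosen below. Then $Q$ and $d$ are absolute constants. Rounding $B$ up to a multiple of $d$ changes $\eta$ by a bounded factor and keeps the instance in the class, so assume that $d$ divides $B$.

Create a site $(v,l)$ for each $v\in V$ and $l\in[Q]$. For each edge $e=(u,v)$, create $2B/d$ noisy arms with the $Q$ positions $\{(u,l),(v,\phi_e(l))\}$. For each vertex $v$, create $2B(Q-1)$ filler arms with the $Q$ positions $\{(v,l)\}$. There are $N_0=B|V|$ noisy arms and $N=(2Q-1)N_0$ arms in total.

Each vertex has $Q$ sites and $2BQ$ incident arms, of which $2B$ are noisy. So for any positions of the noisy arms, the fillers can bring every site to exactly $2B$ arms. Also, the sum of $2B-n$ over the sites of a vertex is the number of its incident arms that are down. These are the two properties promised above. We have $|\sspa|\le Q\Delta+1$ and $|\aspa|=Q+1$, and $\alpha=1/(2Q)$ is valid.

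\emph{The \textsc{yes} case.} Send all arms down in the first step. From then on, restrict each noisy arm to the position given by a satisfying labeling. Assign $2B$ fillers to each of the remaining sites, where they can always be served. The noisy arms now form a separate $(\Delta,B)$-sparse WCMDP, with at most $\Delta+1$ states, $\alpha=1/2$ and LP value $1$. By Theorem~\ref{thm:sparse},
\begin{equation}\label{eq:yes}
N(1-R^*)\le C_1\eta N_0
\end{equation}
for an absolute constant $C_1$ that does not depend on $\vartheta$ or $Q$.

\emph{The \textsc{no} case.} At a given time, call a site \emph{heavy} if $m>\vartheta B$, and \emph{light} otherwise. Each vertex has at most $2/\vartheta$ heavy sites. Give each vertex the label of a uniformly random heavy site, or any label if it has none. An edge that has a position made of two heavy sites is then satisfied with probability at least $\vartheta^2/4$. So at most half of the edges have such a position. Every up arm of the other edges occupies a light site, and hence $\sum_{\text{light sites}}m\ge N_0/2-D_t$.

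Let $a=a_0\eta/\sqrt\vartheta$, and suppose $a\le1$. Then $\psi(m)\ge am$ at every light site. By \eqref{eq:sum}, $2(1+A)\bar D\ge a(N_0/2-\bar D)$, and therefore
\begin{equation}\label{eq:no}
N(1-R^*)\ge\bar D\ge\frac{a_0\,\eta N_0}{(6+4A)\sqrt\vartheta}.
\end{equation}

Choose $\vartheta$ so that the right side of \eqref{eq:no} is at least $2C_1\eta N_0$. Then choose $C_*$ large enough that $a\le1$. By \eqref{eq:yes} and \eqref{eq:no}, it is NP-hard to distinguish
\[
R^*\ge1-\frac{C_1\eta}{2Q-1}\qquad\text{from}\qquad R^*\le1-\frac{2C_1\eta}{2Q-1}.
\]
This proves (b) for a sufficiently small absolute constant $c_*$. \qed

\end{document}
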